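# Flexible Classification Machines under High Dimension and Extreme Imbalance: Sharp Asymptotic Properties

Claude

*Autonomous unpublished manuscript*

## Abstract

The FLAME family of Qiao and Zhang connects the Support Vector Machine (SVM) with Distance Weighted Discrimination (DWD). Its sure classification theorem lets the dimension $d$ diverge while both sample sizes stay fixed. In this paper the majority sample size $n_-$ may grow at any rate. When the centered majority coordinates are independent copies of a variable $Z$ with finite variance, we prove that the sure classification threshold remains valid if and only if
$$\frac{n_-}{d}\,\mathrm P(|Z_1+\dots+Z_d|>\varepsilon d)\to0\quad\text{for every }\varepsilon>0 .$$
Four moments therefore allow $n_-=O(d^4)$, and the exponent is optimal. An exponential moment allows exactly $\log n_-=o(d)$. A sufficient condition for non-identically distributed coordinates contains the original theorem. At the critical polynomial and exponential sample sizes, we also find the exact threshold and the limiting discriminant direction. Both depend on the majority distribution beyond its first two moments.

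## 1 Introduction

A binary linear classifier assigns to $\mathbf x\in\mathbb R^d$ the sign of $f(\mathbf x)=\mathbf x^T\boldsymbol\omega+\beta$. Two features of the training data make $f$ hard to estimate. One is a dimension that is large compared with the sample size, as in High-Dimensional, Low-Sample Size (HDLSS) data. The other is imbalance, where the majority sample size $n_-$ far exceeds the minority sample size $n_+$. Qiao and Zhang (2013) proposed the FLexible Assortment MachinE (FLAME) to cope with both.

### 1.1 Motivation: How Much Imbalance Can FLAME Bear?

Qiao and Zhang analyze the two features separately. Their imbalance results fix $d$ and $n_+$ and let $n_-\to\infty$, following Owen (2007). Their main result, Theorem 6, fixes $n_+$ and $n_-$ and lets $d\to\infty$. It gives a threshold on the distance between the class means above which a new observation is classified correctly with probability tending to one. The argument uses the geometric representation of Hall, Marron and Neeman (2005), in which each class looks like a regular simplex. It extends their results, and builds on those of Qiao et al. (2010).

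Later work has moved in several directions. Nakayama, Yata and Aoshima (2017) treat the hard-margin SVM under milder conditions and with weaker signals. Their result for growing samples needs $n_++n_-=o(d^{1/2})$. Egashira, Yata and Aoshima (2021) give an HDLSS theory for DWD. Nakayama (2026a, b) studies spiked covariances and a fixed number of outliers. Huang and Yang (2019) take sample sizes proportional to $d$. Lyu, Zhou and Zhong (2025) allow polynomial imbalance for Gaussian classes with a growing minority. Glasserman and Li (2021) study infinite imbalance in fixed dimension, and Chaudhuri et al. (2023) use extreme value theory to show that tails shift the SVM boundary.

These results do not determine how large $n_-$ can be before the HDLSS threshold fails, or what replaces it. We answer both questions, keeping $n_+$ fixed as in both frameworks above. The threshold turns out to survive long after the simplex picture is lost. In particular, it tolerates any $o(d)$ majority observations lying far out along the mean difference, because FLAME can neutralize them at a negligible cost in margin.

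We borrow several ideas. The reduction to the segment between the centroids comes from Hall et al. (2005) and Qiao and Zhang (2013). The convex hull view of margins is that of Bennett and Bredensteiner (2000). Lemma A.3 adapts the stopping argument of Hoffmann-Jørgensen (1974). Describing random polytopes through the Cramér transform goes back to Dyer, Füredi and McDiarmid (1992) and Gatzouras and Giannopoulos (2009). A factor $d$ related to ours appears in the convex hull bounds of Hayakawa, Lyons and Oberhauser (2023).

### 1.2 Outlines

Section 2 recalls FLAME. Section 3 states the results, Section 4 gives two examples, and Section 5 concludes. All proofs are in the Appendix.

## 2 FLAME Family

Let $C>0$ and $\theta\in[0,1]$. The DWD loss is $V(u)=2\sqrt C-Cu$ for $u\le1/\sqrt C$, and $V(u)=1/u$ otherwise. FLAME solves
$$\min_{\|\boldsymbol\omega\|\le1,\ \beta}\ \sum_{i=1}^{n_+}L\big(f(\mathbf x_i^+)\big)+\sum_{i=1}^{n_-}L\big(-f(\mathbf x_i^-)\big),\qquad L(u)=\big[V(u)-\theta\sqrt C\big]_+ .\tag{1}$$
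Here $\theta=0$ gives DWD and $\theta=1$ gives SVM. If the minimum is positive, our results apply to every minimizer. If it is zero, the minimizers can classify very differently, and we select the maximal margin hyperplane with $\|\boldsymbol\omega\|=1$. This agrees with the midpoint solution used by Qiao and Zhang.

Throughout, $n_+$ is fixed, and $n_-\ge n_+$ is either fixed or tends to infinity with $d$. Let $m=n_-/n_+$. In limiting formulas, $n_-$ and $m$ stand for their limits, with $1/\infty=0$. We assume
$$a_d:=\frac1{\sqrt{dC}}\to a<\infty,\qquad b_d:=\frac{a_d}{\theta}\to b\in[0,\infty],\qquad a_d\sqrt m\to\kappa\in[0,\infty].\tag{2}$$
The parameters may depend on the data, provided (2) holds in probability with nonrandom limits. A fixed $C$ gives $a=0$. The default choice of Marron, Todd and Ahn (2007) has order $1/d$ and gives $a>0$.

## 3 Theoretical Properties

Section 3.1 extends the sure classification theorem to a growing majority class. Section 3.2 shows that the extension is sharp, and Section 3.3 describes what happens where it stops.

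### 3.1 High-dimensional asymptotics with a growing majority class

The observations are independent, and identically distributed within each class. The classes have means $\boldsymbol\mu_\pm$ and covariances $\boldsymbol\Sigma_\pm$. Write $\boldsymbol\Delta=\boldsymbol\mu_+-\boldsymbol\mu_-$, $\boldsymbol\xi=\mathbf x^--\boldsymbol\mu_-$, and $(X_1,\dots,X_d)^T=\bar{\mathbf x}_+-\boldsymbol\mu_-$. Matrix norms are operator norms.

**Assumption 1.** We have $\|\boldsymbol\Delta\|^2/d\to\mu^2$ and $\|\boldsymbol\Sigma_\pm\|=o(d)$. The ratio $\|\mathbf x^+-\boldsymbol\mu_+\|^2/d$ tends to $\sigma^2>0$ in probability and in expectation. Likewise $\|\boldsymbol\xi\|^2/d$ tends to $\tau^2>0$.

The assumptions of Qiao and Zhang imply Assumption 1. The next assumption is needed only when $n_-\to\infty$. Since FLAME is equivariant under rotations, it may be checked in any fixed orthonormal basis.

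**Assumption 2.** The coordinates of $\boldsymbol\xi$ are independent. There is a vector $\mathbf v$, depending only on the minority sample, such that $\|\mathbf v-(\bar{\mathbf x}_+-\boldsymbol\mu_-)/\sqrt d\|\to0$ in probability and, for every $\varepsilon>0$,
$$n_-\Big(\|\mathbf v\|_\infty^2+\frac{\|\boldsymbol\Sigma_-\|}{d}\Big)\,\mathrm P\big(|\mathbf v^T\boldsymbol\xi|>\varepsilon\sqrt d\ \big|\ \mathbf v\big)\to0\quad\text{in probability.}$$

Define
$$\nu^2=\mu^2+\frac{\sigma^2}{n_+}+\frac{\tau^2}{n_-},\qquad t_0=\max\Big\{\frac{\nu}{1+m^{-1/2}},\ \kappa\Big\},\qquad t=\max\Big\{\frac\nu2,\ \min(b,t_0)\Big\}.$$
When $n_+=n_-$ we require $a\le\nu/2$, since otherwise the limiting intercept need not be unique.

**Theorem 1.** *Suppose Assumption 1 holds. If $n_-\to\infty$, suppose also that Assumption 2 holds. As $d\to\infty$:*

- *The probability that FLAME correctly classifies a new minority observation tends to $1$ if $\mu^2+\tau^2/n_->\nu t$, and to $0$ if $\mu^2+\tau^2/n_-<\nu t$.*
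- *The same probability for a new majority observation tends to $1$ if $\tau^2/n_-<\nu t$, and to $0$ if $\tau^2/n_->\nu t$.*

For fixed $n_-$ and $a=0$, the cutoff $t$ equals $\nu/(1+m^{-1/2})$, $b$ and $\nu/2$ on the three intervals of $\theta$ in Theorem 6 of Qiao and Zhang. Substituting these values gives their three conditions for the minority class. The term $\kappa$ accounts for the linear part of the loss, which their derivation sets aside by taking $C$ large.

For $n_-\to\infty$, the majority class is always classified correctly, and the condition for the minority class becomes
$$\frac{\mu^2}{\nu}>\max\Big(\frac\nu2,\ b\Big).\tag{3}$$
DWD, for which $b=\infty$, always fails. Every FLAME with $b<\infty$ succeeds for large enough $\mu$.

### 3.2 A necessary and sufficient condition

We call the minority class *spread* if
$$\lim_{K\to\infty}\limsup_{d\to\infty}\ d^{-1}\sum_j\mathbb E\big[X_j^2\mathbb 1\{|X_j|>K\}\big]=0 .$$
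This holds, for example, if the $\Delta_j$ and the fourth central moments of the minority coordinates are bounded. It requires no independence.

**Theorem 2.** *Let $n_-\to\infty$. Let the coordinates of $\boldsymbol\xi$ be independent copies of a fixed variable $Z$ with mean $0$ and variance $\tau^2\in(0,\infty)$, and put $S_d=Z_1+\dots+Z_d$. The following are equivalent.*

1. *For every $\varepsilon>0$,*
$$\frac{n_-}{d}\,\mathrm P(|S_d|>\varepsilon d)\to0 .\tag{4}$$
2. *The conclusion of Theorem 1 holds for every spread minority class satisfying Assumption 1 and all tuning parameters satisfying (2).*

*Moreover, suppose the first statement fails and fix any $\theta\in(0,1]$. Then there are a spherical Gaussian minority class and a choice $C=\mathrm{const}/d$ that satisfy (3), but for which the minority error tends to $1$ along a subsequence.*

A union bound along the mean difference would require $n_-\mathrm P(|S_d|>\varepsilon d)\to0$. Theorem 2 says that FLAME tolerates a majority class larger by exactly the factor $d$.

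**Corollary 3.** *In the setting of Theorem 2, the following hold.*

1. *If $\mathbb E|Z|^p<\infty$ for some $p\ge2$, then (4) holds whenever $n_-=O(d^p)$.*
2. *If $\mathrm P(|Z|>x)\asymp x^{-p}$ with $p>2$, then (4) holds if and only if $n_-=o(d^p)$.*
3. *If $\mathbb Ee^{s|Z|}<\infty$ for some $s>0$, then (4) holds if and only if $\log n_-=o(d)$.*

*If the coordinates of $\boldsymbol\xi$ are merely independent, with uniformly bounded $p$th moments for some $p\ge2$, then Assumption 2 holds for every spread minority class whenever $n_-=o(d^p)$.*

Thus four moments allow $n_-=O(d^4)$. Part 2, with $p$ slightly above $4$, shows that no larger exponent is possible.

### 3.3 Asymptotics at the critical imbalance

**Assumption 3.** The majority class is as in Theorem 2. The coordinates of $\mathbf x^+-\boldsymbol\mu_+$ are independent copies of a fixed variable $N$ with mean $0$ and variance $\sigma^2\in(0,\infty)$. The empirical distribution of $\Delta_1,\dots,\Delta_d$ converges, weakly and in second moment, to the law of a variable $M$.

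Let $\bar N$ be the average of $n_+$ independent copies of $N$, independent of $M$, and put $X=M+\bar N$. We consider two regimes, each with a constant $\alpha\in(0,\infty)$ and a convex cost $J$.

**(E) Exponential imbalance.** Here $d^{-1}\log n_-\to\alpha$. The cost is $J(y)=I(y)/\alpha$, where $I(y)=\sup_s\{sy-\log\mathbb Ee^{sZ}\}$.

**(P) Polynomial imbalance.** Here $\mathrm P(\pm Z>x)\sim c_\pm x^{-p}$ with $c_\pm>0$ and $p>2$, and $n_-/d^p\to\alpha$. The cost is random:
$$J(y)=\frac{\max(y,0)}{R_+}+\frac{\max(-y,0)}{R_-},\qquad \mathrm P(R_\pm\le x)=\exp(-\alpha c_\pm x^{-p})\quad(x>0).$$
The variables $R_+$ and $R_-$ are independent of each other and of everything else.

For $s>0$, let $T_s(x)$ minimize $\frac12(x-y)^2+sJ(y)$ over $y$. Let $T_0(x)$ be the point nearest to $x$ in the closure of $\{J<\infty\}$. Define
$$\gamma=\inf\{s>0:\mathbb EJ(T_s(X))\le1\},\qquad Y=T_\gamma(X),\qquad W=X-Y,\qquad g=(\mathbb EW^2)^{1/2}.$$
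Thus $Y$ is the $L^2$ projection of $X$ onto $\{Y':\mathbb EJ(Y')\le1\}$. This set plays the role of the convex hull of the majority sample.

The sample versions are $Y_j=T_\gamma(X_j)$ and $W_j=X_j-Y_j$. In regime (P), coordinate $j$ uses the column extremes $R_{j\pm}=d^{-1}\max\{1,\max_i(\pm Z_{ij})\}$ in place of $R_\pm$, where $Z_{ij}$ is coordinate $j$ of $\mathbf x_i^--\boldsymbol\mu_-$.

**Theorem 4.** *Suppose Assumption 3 holds, together with (E) or (P). Let $b<\infty$, and suppose that $a>0$ or $b<g$. Then a new majority observation is correctly classified with probability tending to $1$. For the minority class:*

- *If $g>0$, then $\|\hat{\boldsymbol\omega}-(W_1,\dots,W_d)^T/(g\sqrt d)\|\to0$ in probability. The probability of correct classification tends to $1$ if*
$$g-\frac{\mathbb E(W\bar N)}{g}>\max\Big(\frac g2,\ b\Big),\tag{5}$$
*and to $0$ if the reverse strict inequality holds.*
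- *If $g=0$, the probability of correct classification tends to $0$.*

Putting $Y=0$ turns (5) into (3). At the critical size, however, the direction is in general no longer the mean difference. In regime (P), $W_j$ is $X_j$ clipped to the interval $[-\gamma/R_{j-},\ \gamma/R_{j+}]$. So FLAME limits the weight of each variable according to the most extreme majority value of that variable.

## 4 Examples

In both examples we take $a>0$ and $b<\infty$.

**Gaussian majority class.** In regime (E), $I(y)=y^2/(2\tau^2)$, so $Y$ is the projection of $X$ onto the $L^2$ ball of radius $\tau\sqrt{2\alpha}$. Hence $g=(\nu-\tau\sqrt{2\alpha})_+$ and $W=gX/\nu$. Condition (5) becomes
$$\tau\sqrt{2\alpha}<\min\Big\{\frac{\mu^2}{\nu}-b,\ \frac{\mu^2-\sigma^2/n_+}{\nu}\Big\}.$$
This gives the exact exponential rate of imbalance that each FLAME withstands.

**Pareto-type majority class.** In regime (P) with $c_\pm=c$, we have $g=0$ if and only if $\mathbb EJ(X)\le1$. Since $\mathbb E(1/R_\pm)=\Gamma(1+1/p)(\alpha c)^{-1/p}$, this means
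$$\alpha\ge c^{-1}\{\Gamma(1+1/p)\,\mathbb E|X|\}^p .$$
Beyond this multiple of $d^p$, the minority class is lost for every such choice of the tuning parameters.

## 5 Conclusion and Discussion

We have joined the HDLSS and the extreme imbalance asymptotics of FLAME. The sure classification threshold holds precisely under the tail condition (4). At the critical polynomial and exponential sizes it is replaced by (5). Whereas DWD fails under any diverging imbalance, the other end of the family resists up to a size set by the tails of the majority class.

Several cases are not covered. We keep $n_+$ fixed, and for growing $n_-$ we need independent majority coordinates in some basis. Theorem 4 omits the case $a=0$, $b\ge g$. As in the original theorem, we do not describe the error exactly at the threshold.

## Appendix

### Notation and tools

Put $\mathbf u_i=(\mathbf x_i^+-\boldsymbol\mu_-)/\sqrt d$ and $\mathbf z_i=(\mathbf x_i^--\boldsymbol\mu_-)/\sqrt d$, with sample means $\bar{\mathbf u}$ and $\bar{\mathbf z}$. Put $\mathbf u_0=\boldsymbol\Delta/\sqrt d$. In these coordinates, (1) has the convex loss
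$$\ell(v)=\sqrt d\,L(\sqrt d\,v)=\int_v^\infty\psi(s)\,ds,\qquad\psi(s)=\frac{\mathbb 1\{s<b_d\}}{\max(s,a_d)^2}.$$
Let $\hat f$ be the solution in these coordinates. At a new observation, $\hat f$ differs from $\hat f(\mathbf u_0)$ or $\hat f(\mathbf 0)$ by a centered term of conditional variance at most $\|\boldsymbol\Sigma_\pm\|/d\to0$. So it suffices to study these two numbers.

Define the gap
$$G=\max_{\|\mathbf w\|\le1}\Big(\min_{1\le i\le n_+}\mathbf w^T\mathbf u_i-\max_i\mathbf w^T\mathbf z_i\Big).$$
For a probability vector $\pi$, let $\mathbf z_\pi=\sum_i\pi_i\mathbf z_i$. We call $\mathbf z_\pi$ a *diffuse average* if $\max_i\pi_i\to0$. The weights may depend on the data.

Let $P=\hat f(\bar{\mathbf u})$ and $Q=-\hat f(\mathbf z_\pi)$. Then
$$P+Q=\hat{\boldsymbol\omega}^T(\bar{\mathbf u}-\mathbf z_\pi)\le\|\bar{\mathbf u}-\mathbf z_\pi\|.\tag{A.1}$$
If $P'+Q'\le G$, some feasible $f$ has all minority margins at least $P'$ and all majority margins at least $Q'$. Optimality and Jensen's inequality therefore give
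$$n_+\ell(P)+\frac{\ell(Q)}{\max_i\pi_i}\le n_+\ell(P')+n_-\ell(Q')\qquad\text{whenever }P'+Q'\le G.\tag{A.2}$$
The minimum in (1) is zero exactly when $G\ge2b_d$. In that case $P,Q\ge G/2$.

We use three classical results.

- **Ottaviani's inequality.** For partial sums $\Sigma_l$ of independent variables,
$$\mathrm P\big(\max_l|\Sigma_l|>2x\big)\,\min_l\mathrm P(|\Sigma_d-\Sigma_l|\le x)\le\mathrm P(|\Sigma_d|>x).$$
- **Bennett's inequality.** A sum of independent centered variables, each bounded by $B$ in absolute value and with total variance at most $s^2$, exceeds $x>0$ with probability at most $\{es^2/(Bx)\}^{x/B}$.
- **Cramér's lower bound** (Dembo and Zeitouni, 1998, Theorem 2.2.3). For any law of $Z$ and any open set $O$, $\liminf_r r^{-1}\log\mathrm P(S_r/r\in O)\ge-\inf_OI$.

### Classification boundaries

The next two lemmas concern deterministic sequences. They extend to convergence in probability by passing to almost surely convergent subsequences.

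**Lemma A.1.** *If $G\to\nu$ and $D:=\|\bar{\mathbf u}-\bar{\mathbf z}\|\to\nu$, then $\|\hat{\boldsymbol\omega}-(\bar{\mathbf u}-\bar{\mathbf z})/\nu\|\to0$ and $-\hat f(\bar{\mathbf z})\to t$.*

*Proof.* Take $\pi$ uniform. Passing to subsequences, we may treat the cases $G\ge2b_d$ and $G<2b_d$ separately. In the first, (A.1) gives $P,Q\to\nu/2$. Also $b\le\nu/2$, so $t=\nu/2$.

In the second, $b\ge\nu/2$ and $t=\min(b,t_0)$. If $P+Q<G$, then $\min(P,Q)<b_d$, and raising both $P$ and $Q$ slightly contradicts (A.2). So in both cases $P+Q\to\nu$. By (A.1) and $\|\hat{\boldsymbol\omega}\|\le1$, this proves the claim on the direction.

It remains to find the limit of $Q$ in the second case. Put $r=(D-G+1/d)^{1/2}$ and $\rho=r+r^2$, both tending to $0$. Apply (A.2) to $(P-\rho,Q+r)$ and to $(P+r,Q-\rho)$. Since $\psi$ is nonincreasing,
$$m\,\psi(Q+\rho)\le(1+r)\,\psi(P-\rho),\qquad\psi(P+\rho)\le(1+r)\,m\,\psi(Q-\rho).\tag{A.3}$$
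Work along a subsequence with $Q\to Q^*\in[-\infty,\infty]$.

Suppose $Q^*<t$. Then $Q+\rho<b_d$ eventually, and the first inequality gives
$$\sqrt m\,\max(P-\rho,a_d)\le\sqrt{1+r}\,\max(Q+\rho,a_d).$$
With $A=\max(Q^*,a)<\infty$, the limit yields $\kappa\le A$ and $\nu-Q^*\le Am^{-1/2}$. If $Q^*\ge a$, these say $Q^*\ge t_0$, a contradiction. If $Q^*<a$, they force $a>\nu/2$ and then $m=1$, which was excluded.

Suppose $Q^*>t$. Then $P+\rho<b_d$ eventually, because $\nu-Q^*<\nu/2\le b$. The second inequality in (A.3) forces $Q-\rho<b_d$. Hence $Q^*\le b$ and $t=t_0<Q^*$. The same inequality gives
$$Q-\rho\le\sqrt{(1+r)m}\,\max(P+\rho,a_d).$$
Since $Q^*>\kappa$, the maximum is eventually $P+\rho$. Thus $Q^*\le\nu$ and $Q^*m^{-1/2}\le\nu-Q^*$, so $Q^*\le t_0$. This is again a contradiction. ∎

**Lemma A.2.** *Let $b<\infty$ and let $\mathbf z_\pi$ be a diffuse average.*

1. *If $a>0$, then $\hat f(\mathbf z_\pi)\le-b+o(1)$.*
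2. *Suppose $\|\bar{\mathbf u}-\mathbf z_\pi\|\to g>0$ and $G\ge g-o(1)$, and that $a>0$ or $b<g$. Then $\|\hat{\boldsymbol\omega}-(\bar{\mathbf u}-\mathbf z_\pi)/g\|\to0$ and $\hat f(\mathbf z_\pi)\to-\max(g/2,b)$.*

*Proof.* Note that $\ell(Q)\ge(b_d-Q)_+/b_d^2$. For part 1, use (A.2) with $(P',Q')=(-b_d,b_d)$. The right side is bounded, so $\ell(Q)\to0$ and $Q\ge b-o(1)$.

For part 2, $G\le\|\bar{\mathbf u}-\mathbf z_\pi\|$ gives $G\to g$. If $G\ge2b_d$, then $P,Q\to g/2$ and $b\le g/2$.

Otherwise $b\ge g/2$, and we use (A.2) with $(P',Q')=(G-b_d,b_d)$. The right side is $n_+\ell(G-b_d)$, which is bounded because $a>0$ or $b<g$. As before, $Q\ge b-o(1)$. Also $P\ge G-b_d$, since $\ell$ is strictly decreasing below $b_d$. Now (A.1) forces $Q\to b$.

In both cases $P+Q\to g$, which gives the direction. ∎

### Deleting variables

**Lemma A.3.** *Let $U_1,\dots,U_d$ be independent and centered, with total variance $s^2\le\varepsilon^2/2$. Put $q=\mathrm P(|\sum_jU_j|>\varepsilon)$. Let $(U_{ij})$ consist of $n$ independent copies of this row, and let $H=\{j:\max_i|U_{ij}|\le4\varepsilon\}$. Then*
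$$\sum_j\mathrm P(|U_j|>4\varepsilon)\le4q,\qquad\mathbb E|H^c|\le4nq,\qquad\mathrm P\Big(\max_i\Big|\sum_{j\in H}U_{ij}\Big|>7\varepsilon\Big)\le\frac{4nqs^2}{\varepsilon^2}.$$

*Proof.* Fix any ordering of the variables. By the Ottaviani and Chebyshev inequalities, the event $E$ that some partial sum exceeds $2\varepsilon$ in absolute value has probability at most $2q$. Outside $E$, all $|U_j|\le4\varepsilon$.

Let $\lambda=\sum_j\mathrm P(|U_j|>4\varepsilon)$, so that $\lambda\le s^2/(16\varepsilon^2)<1$. Bonferroni's inequality gives $\lambda/2\le\mathrm P(E)\le2q$. The first two claims follow.

For the third, fix $i$ and condition on the other rows. Reorder the columns so that those in which the other rows are bounded by $4\varepsilon$ are $1,\dots,k$. Then $\sum_{j\in H}U_{ij}=B_k$, where
$$B_l=\sum_{j\le l}U_{ij}\mathbb 1\{|U_{ij}|\le4\varepsilon\}.$$
Outside the event $E$ for row $i$, the $B_l$ are the untruncated partial sums. So $|B_l|$ exceeds $2\varepsilon$ for some $l$ with probability at most $2q$. At the first such $l$ we have $|B_l|\le6\varepsilon$.

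For $|B_k|>7\varepsilon$ we then need $|B_k-B_l|>\varepsilon$. This event is independent of the first $l$ terms, and has probability at most $s^2/\varepsilon^2+\lambda\le2s^2/\varepsilon^2$. Multiply the two bounds and sum over $i$. ∎

### Proof to Theorem 1

Under Assumption 1, the inner product of two distinct normalized noise vectors has second moment $o(1)$. So does the inner product of such a vector with $\mathbf u_0$. Hence $D\to\nu$ in probability. For $n_-\to\infty$ this uses $\mathbb E\|\bar{\mathbf z}\|^2=O(1/n_-)$. Since $G\le D$, we need only a lower bound on $G$.

If $n_-$ is fixed, then for every $i$,
$$(\bar{\mathbf u}-\bar{\mathbf z})^T\mathbf u_i\to\mu^2+\sigma^2/n_+,\qquad(\bar{\mathbf u}-\bar{\mathbf z})^T\mathbf z_i\to-\tau^2/n_-$$
in probability. Thus $G\to\nu$.

If $n_-\to\infty$, condition on the minority sample and apply Lemma A.3 to $U_j=v_j\xi_j/\sqrt d$. Here $s^2\le\|\mathbf v\|^2\|\boldsymbol\Sigma_-\|/d\to0$. Let $\mathbf v'$ equal $\mathbf v$ on $H$ and zero elsewhere. Then $\|\mathbf v-\mathbf v'\|^2\le\|\mathbf v\|_\infty^2|H^c|$.

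By Assumption 2, $\|\mathbf v-\mathbf v'\|\to0$ in probability, and $\max_i|\mathbf v'^T\mathbf z_i|\le7\varepsilon$ with probability tending to one. Also $\|\mathbf v'\|\to\nu$ and $\mathbf v'^T\mathbf u_i\to\nu^2$. So $G\ge\nu-7\varepsilon/\nu-o_P(1)$ for every $\varepsilon$, and again $G\to\nu$.

Lemma A.1 now gives, in probability,
$$\hat f(\mathbf u_0)=\hat f(\bar{\mathbf z})+\hat{\boldsymbol\omega}^T(\mathbf u_0-\bar{\mathbf z})\to\frac{\mu^2+\tau^2/n_-}{\nu}-t,\qquad\hat f(\mathbf 0)\to\frac{\tau^2/n_-}{\nu}-t .$$
The signs of these limits are the conditions in the theorem. ∎

### Proof to Theorem 2

**Sufficiency.** Define $\phi_d(\varepsilon)=\sup_{|c_j|\le1}\mathrm P(|\sum_jc_j\xi_j|>\varepsilon d)$. Suppose that the minority class is spread, that the $\xi_j$ are independent with bounded variances, and that
$$(n_-/d)\,\phi_d(\varepsilon)\to0\quad\text{for every }\varepsilon>0.\tag{A.4}$$
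Choose $K_d\to\infty$ so slowly that $(n_-/d)K_d^2\,\phi_d(K_d^{-2})\to0$. Then $v_j=X_j\mathbb 1\{|X_j|\le K_d\}/\sqrt d$ satisfies Assumption 2.

For identically distributed coordinates we may arrange the $c_j$ in decreasing order. Summation by parts gives $|\sum_jc_jZ_j|\le3\max_l|S_l|$. By Ottaviani's inequality, $\phi_d(\varepsilon)\le2\,\mathrm P(|S_d|>\varepsilon d/6)$ for large $d$. So (4) implies (A.4), and Theorem 1 applies.

**Necessity.** Suppose that $(n_-/d)\mathrm P(|S_d|>\varepsilon d)$ stays bounded away from zero along a subsequence. We work along that subsequence, and write $S(\boldsymbol\xi)$ for the sum of the coordinates of $\boldsymbol\xi$.

*Step 1: many rows have a sum that is large compared with their norm.* Let
$$A=\{9|S(\boldsymbol\xi)|\ge\max(\varepsilon d,\|\boldsymbol\xi\|)\}.$$
Take an independent copy $\boldsymbol\xi'$, and swap each coordinate between the two vectors independently with probability $1/2$. The swapped pair has the same law as the original pair. The difference of its two sums is a Rademacher sum with coefficients $\xi_j-\xi'_j$. By the Paley–Zygmund inequality, its absolute value is at least $\|\boldsymbol\xi-\boldsymbol\xi'\|/2$ with conditional probability at least $3/16$.

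Suppose this happens, and that $\|\boldsymbol\xi\|>\varepsilon d$ and $\|\boldsymbol\xi'\|\le\varepsilon d/2$. Then one swapped vector has absolute sum at least $\|\boldsymbol\xi\|/8$. Its norm is at most $(\sqrt5/2)\|\boldsymbol\xi\|\le(9/8)\|\boldsymbol\xi\|$, so it lies in $A$. Since $\mathrm P(\|\boldsymbol\xi'\|\le\varepsilon d/2)\to1$, we get $\mathrm P(\|\boldsymbol\xi\|>\varepsilon d)\le11\,\mathrm P(A)$ for large $d$.

The event $\{|S(\boldsymbol\xi)|>\varepsilon d,\ \|\boldsymbol\xi\|\le\varepsilon d\}$ is contained in $A$. Hence $\mathrm P(|S_d|>\varepsilon d)\le12\,\mathrm P(A)$.

Changing all signs and passing to a further subsequence if necessary, $A_+=A\cap\{S>0\}$ satisfies $n_-\mathrm P(A_+)\ge2cd$ for some $c>0$. With probability tending to one, at least $k=\lfloor cd\rfloor$ majority rows lie in $A_+$. Relabel the first $k$ of them as $1,\dots,k$. Conditionally on which rows lie in $A_+$, they are independent and identically distributed, with exchangeable coordinates.

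*Step 2: these rows give a bounded average with a positive mean component.* Let $\mathbf e=(1,\dots,1)^T/\sqrt d$ and $h=\varepsilon/9$. Define
$$\mathbf V_i=\frac{hd}{S(\boldsymbol\xi_i)}\,\mathbf z_i=h\mathbf e+\boldsymbol\zeta_i .$$
The multiplier lies in $(0,1]$. Also $\boldsymbol\zeta_i\perp\mathbf e$ and $\|\boldsymbol\zeta_i\|^2\le\varepsilon^2d$. By exchangeability, $\boldsymbol\zeta_i$ has mean zero, and its covariance is a multiple of the projection onto $\mathbf e^\perp$. Therefore
$$\mathbb E\Big(k^{-2}\sum_{i\ne l}\boldsymbol\zeta_i^T\boldsymbol\zeta_l\Big)^2\le\frac{2\varepsilon^4d^2}{k^2(d-1)}\to0 .$$
So the average $\bar{\mathbf V}$ satisfies $\|\bar{\mathbf V}\|^2\le B^2:=h^2+\varepsilon^2/c+1$ with probability tending to one.

Put $\lambda=h^2/B^2<1$. Since $\mathbf e^T\bar{\mathbf V}=h$,
$$\|h\mathbf e-\lambda\bar{\mathbf V}\|^2\le h^2-2\lambda h^2+\lambda^2B^2=h^2(1-\lambda).$$
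The vector $\lambda\bar{\mathbf V}$ is a combination of the $\mathbf z_i$ with weights in $[0,1/k]$ and total weight at most one. Distribute the remaining weight uniformly over all rows. Since $\bar{\mathbf z}\to\mathbf 0$, this gives a diffuse average $\mathbf z_\pi=\lambda\bar{\mathbf V}+o_P(1)$.

*Step 3: the counterexample.* Choose $b$ with $h\sqrt{1-\lambda}<b<h$, and set $C=1/(\theta^2b^2d)$. Then $b_d=b$ and $a=\theta b>0$. Let the minority class be Gaussian, with mean $\boldsymbol\mu_-+h(1,\dots,1)^T$ and covariance $\sigma^2\mathbf I$.

Here $\mu=h$, so (3) holds for small $\sigma$. However, part 1 of Lemma A.2 gives
$$\hat f(\mathbf u_0)\le\hat f(\mathbf z_\pi)+\|h\mathbf e-\mathbf z_\pi\|\le-b+h\sqrt{1-\lambda}+o_P(1).$$
The constant on the right is negative, so the minority error tends to one. ∎

### Proof to Corollary 3

Let the $\xi_j$ be independent and centered, with bounded variances. Truncating them at $\delta d$ changes the mean of $\sum_jc_j\xi_j$ by $O(1)$. Bennett's inequality, with $B=2\delta d$ and $x=\varepsilon d/2$, then gives
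$$\phi_d(\varepsilon)\le\sum_j\mathrm P(|\xi_j|>\delta d)+O\big(d^{-\varepsilon/(4\delta)}\big).$$
Take $\delta<\varepsilon/(4p)$. The right side is $o(d^{1-p})$ in part 1. It is $O(d^{1-p})$ in part 2 and under uniformly bounded $p$th moments. This proves part 1, sufficiency in part 2 and, through (A.4), the final assertion.

For necessity in part 2, Lemma A.3 with $U_j=Z_j/d$ gives $d\,\mathrm P(|Z|>4\varepsilon d)\le4\,\mathrm P(|S_d|>\varepsilon d)$ for large $d$.

In part 3, Chernoff's bound gives sufficiency. Conversely, suppose $\log n_-\ge cd$ along a subsequence. Since $Z$ is nondegenerate, $I$ is continuous at $0$, so $I(2\varepsilon)<c$ for small $\varepsilon$. Cramér's lower bound then contradicts (4). ∎

### Proof to Theorem 4

**Preliminaries.** The cost $J$ is convex, lower semicontinuous and nonnegative, with $J(0)=0$. Hence $T_s(x)$ lies between $0$ and $x$, and $sJ(T_s(x))\le x^2/2$. In particular, $\gamma<\infty$ and $WY\ge0$.

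For $s>0$, both $T_s(x)$ and $J(T_s(x))$ are continuous in $(s,x)$, by continuity of the proximal map and of the Moreau envelope. Also $T_s\to T_0$ as $s\downarrow0$. Dominated convergence gives $\mathbb EJ(Y)=1$ if $\gamma>0$. Fatou's lemma gives $\mathbb EJ(Y)\le1$ if $\gamma=0$.

Let $N_{ij}$ be the centered minority coordinates. In regime (P), the pairs $(R_{j+},R_{j-})$ are independent over $j$ and converge in law to $(R_+,R_-)$. Consider any function of $\Delta_j$, the $N_{ij}$ and, in regime (P), $R_{j\pm}$. Suppose it is almost surely continuous under the limit law and is $O(1+\Delta_j^2+\sum_iN_{ij}^2)$. By independence over $j$ and uniform integrability, its average over $j$ converges in probability to its limiting expectation.

Write $\mathbf y=(Y_j)/\sqrt d$ and $\mathbf w=(W_j)/\sqrt d$, so that $\mathbf w=\bar{\mathbf u}-\mathbf y$. Using also the exchangeability of the minority observations, we obtain
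$$\|\mathbf w\|\to g,\qquad\mathbf w^T\mathbf y\to\mathbb E(WY),\qquad\mathbf w^T\mathbf u_i\to g^2+\mathbb E(WY)\quad(1\le i\le n_+).\tag{A.5}$$

In regime (P), fix $\delta>0$ and call an entry *large* if $|Z_{ij}|>\delta d$. The probability that some row has two large entries is $O(n_-d^2d^{-2p})=O(d^{2-p})\to0$. Let $\mathcal F$ record the minority sample and the positions and values of the large entries. Given $\mathcal F$, the remaining entries are independent, with common mean $o(1)$ and second moment at most $2\tau^2$. The set of columns with $\min(R_{j+},R_{j-})>\delta$ is $\mathcal F$-measurable, and so are the values of $R_{j\pm}$ on it.

**Step 1: if $g>0$, then $G\ge g-o_P(1)$.**

*Regime (E).* Suppose $\gamma>0$. Then $s_j=\alpha W_j/\gamma$ is a subgradient of $I$ at $Y_j$. Convex duality gives $\log\mathbb Ee^{s_jZ}=s_jY_j-I(Y_j)$. Conditionally on the minority sample, Markov's inequality and a union bound give, for each $\eta>0$,
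$$\mathrm P\Big(\max_i\mathbf w^T(\mathbf z_i-\mathbf y)>\eta\Big)\le n_-\exp\Big\{-\sum_jI(Y_j)-\frac{\alpha\eta d}{\gamma}\Big\}.$$
This tends to zero because $d^{-1}\sum_jI(Y_j)\to\alpha$.

If $\gamma=0$, then $Y_j$ is the projection of $X_j$ onto a closed interval containing the support of $Z$. So $W_j(Z_{ij}-Y_j)\le0$ for all $i$ and $j$. In both cases (A.5) proves the claim.

*Regime (P).* Here $g>0$ forces $\gamma>0$. Also $WY=\gamma J(Y)$, so $\mathbb E(WY)=\gamma$. Fix $\eta>0$ and put
$$W'_j=W_j\,\mathbb 1\{|X_j|\le K,\ \min(R_{j+},R_{j-})>\delta\},\qquad\mathbf w'=(W_j')/\sqrt d .$$
Choose $K$ large and then $\delta<\eta/\{2K(p+1)\}$ small, so that $\|\mathbf w-\mathbf w'\|\le\eta$ with probability tending to one.

Since $-\gamma/R_{j-}\le W'_j\le\gamma/R_{j+}$, the large entry of a row, if there is one, contributes at most $\gamma$ to $\mathbf w'^T\mathbf z_i$. The vector $\mathbf w'$ is $\mathcal F$-measurable and $|W_j'|\le K$. By Bennett's inequality, the other entries contribute more than $\eta+o(1)$ with conditional probability $O(d^{-\eta/(2K\delta)})=o(1/n_-)$.

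Thus $\max_i\mathbf w'^T\mathbf z_i\le\gamma+\eta+o_P(1)$. By (A.5), $G\ge g-O(\eta)-o_P(1)$, and $\eta$ is arbitrary.

**Step 2: approximation by diffuse averages.** Let $(\tilde Y_j,\tilde Y)$ be either $(Y_j,Y)$ or $(\Delta_j,M)$, and suppose $\mathbb EJ(\tilde Y)\le1$. We claim that $\tilde{\mathbf y}=(\tilde Y_j)/\sqrt d$ is within $o_P(1)$ of a diffuse average. By a diagonal argument, it suffices to reach distance $O(\eta)+o_P(1)$ for each $\eta\in(0,1)$.

*Regime (E).* Round $(1-\eta)y$ toward zero on a fine grid that avoids the atoms of $(1-\eta)\tilde Y$, and set the result to zero for large $|y|$. This gives a finitely valued function $\varphi$ with $\mathbb E\{\tilde Y-\varphi(\tilde Y)\}^2=O(\eta^2)$. By convexity, $\mathbb EI(\varphi(\tilde Y))\le(1-\eta)\alpha$. Values taken with probability zero may be reset to $0$, so that $I$ is finite at every value of $\varphi$.

By Cramér's lower bound and monotone convergence, there are $r$ and $K$ such that, for each value $y$ of $\varphi$,
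$$\mathrm P\Big(|S_r/r-y|<\eta,\ \max_{j\le r}|Z_j|\le K\Big)\ge\exp\{-r(I(y)+\eta\alpha/2)\}.$$
Condition on the minority sample. Group the columns into blocks of size $r$ on which $\varphi(\tilde Y_j)$ is constant, leaving out $O(1)$ columns. Say that a row *qualifies* if the corresponding event occurs on every block. The expected number of qualifying rows is at least
$$n_-\exp\Big\{-\sum_jI(\varphi(\tilde Y_j))-\frac{\eta\alpha d}2\Big\}\ge\exp\Big\{d\Big(\frac{\eta\alpha}2-o_P(1)\Big)\Big\}.$$
So at least $d$ rows qualify, with probability tending to one.

Give weight $1/d$ to each of the first $d$ qualifying rows. These rows are conditionally independent and identically distributed. By exchangeability within blocks, each coordinate in a block has mean within $\eta$ of $\varphi(\tilde Y_j)$, and its variance is at most $K^2$. The omitted columns are negligible. Hence this average is within $O(\eta)+o_P(1)$ of $\tilde{\mathbf y}$.

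*Regime (P).* Let $\mathcal J=\{j:|\tilde Y_j|\le K,\ \min(R_{j+},R_{j-})>\delta\}$. For large $K$ and then small $\delta$, the part of $\tilde{\mathbf y}$ outside $\mathcal J$ has norm at most $\eta$, with probability tending to one.

Write $J_j$ for the cost built from $R_{j\pm}$. For each $j\in\mathcal J$ with $\tilde Y_j\ne0$, take the first row that attains the extreme of column $j$ with the sign of $\tilde Y_j$. Give this row the weight $J_j(\tilde Y_j)/d\le K/(\delta d)$. With probability tending to one, these rows are distinct and have no other large entries. The weights are $\mathcal F$-measurable, and their total is at most
$$d^{-1}\sum_j\min\{J_j(\tilde Y_j),K/\delta\}\le1+o_P(1).$$
The large entries of the weighted sum reproduce $\tilde{\mathbf y}$ on $\mathcal J$ exactly. The other entries contribute a vector whose conditional expected squared norm is at most $o(1)(\sum_i\pi_i)^2+2\tau^2\sum_i\pi_i^2\to0$.

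Rescale the weights if their total exceeds one, and otherwise distribute the remainder uniformly over all rows. This changes the weighted sum by $o_P(1)$ and proves the claim.

**Step 3: classification.** Let $g>0$. By Steps 1 and 2, part 2 of Lemma A.2 applies with $\mathbf z_\pi=\mathbf y+o_P(1)$. Hence $\hat{\boldsymbol\omega}=\mathbf w/g+o_P(1)$ and $\hat f(\mathbf y)\to-\max(g/2,b)$. Since $M-Y=W-\bar N$,
$$\hat f(\mathbf u_0)\to g-\frac{\mathbb E(W\bar N)}g-\max\Big(\frac g2,b\Big),\qquad\hat f(\mathbf 0)\to-\frac{\mathbb E(WY)}g-\max\Big(\frac g2,b\Big)<0 .$$

Let $g=0$. Then $b\ge a>0$ and $X=Y$. Jensen's inequality over $\bar N$ gives $\mathbb EJ(M)\le\mathbb EJ(X)\le1$. By Step 2, $\mathbf u_0$ is within $o_P(1)$ of a diffuse average. So is $\mathbf 0$, because $\bar{\mathbf z}\to\mathbf 0$. Part 1 of Lemma A.2 shows that $\hat f(\mathbf u_0)$ and $\hat f(\mathbf 0)$ are both at most $-b+o_P(1)$. ∎
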